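# A majorizing measure criterion for projections onto moving convex sets and for Nadler selections along hybrid iterative schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point is projected successively onto closed convex subsets of a Hilbert space whose motion is bounded by a metric on a compact set of times. For every continuous metric that increases with the time interval, we prove that the largest possible displacement is equivalent, up to absolute constants, to a majorizing measure functional. Moreau's catching-up algorithm converges for all convex sets obeying the bound if and only if this functional is finite. Neither bounded variation nor interior points are assumed.

We apply this to nearest-point Nadler selections of Lipschitz convex-valued mappings along hybrid projection schemes. They converge for all such mappings and all schemes with prescribed increments $a_n^2=\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2$ exactly when $\sum a_n\varphi_n$ converges almost everywhere for every orthonormal sequence $\{\varphi_n\}$. They can diverge along the shrinking projection method for a single nonexpansive mapping.

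**Keywords:** hybrid method, Nadler selection, sweeping process, majorizing measure, orthogonal series

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $CC(H)$ is the family of its nonempty closed convex subsets, and $P_K$ is the metric projection onto $K\in CC(H)$. The excess and the Hausdorff distance are
$$e(K,K')=\sup_{y\in K}d(y,K'),\qquad \mathcal H(K,K')=\max\{e(K,K'),e(K',K)\}.$$
A multivalued mapping $T$ is *$\mathcal H$-Lipschitz* if $\mathcal H(T(x),T(y))\le L\|x-y\|$ for some $L>0$.

In 2009, Ceng, Ansari and Yao [1] introduced a generalized equilibrium problem whose solutions are pairs $(u,w)$ with $w\in T(u)$. Their algorithm uses Nadler's theorem [2] to accompany the iterates $x_n$ by points satisfying
$$w_n\in T(x_n),\qquad \|w_{n+1}-w_n\|\le\Big(1+\frac1n\Big)\mathcal H(T(x_n),T(x_{n+1})).\tag{1.1}$$
In 2012, Kangtunyakarn [3] combined (1.1) with the hybrid, or shrinking projection, step of Takahashi, Takeuchi and Kubota [4]:
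$$C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\tag{1.2}$$

To obtain a solution pair in the limit, one needs $\{w_n\}$ to converge. The proof in [3] uses a geometric bound on $\|x_{n+1}-x_n\|$, inferred at (3.34) from $\|x_{n+1}-x_n\|\to0$. That inference is not valid. What (1.2) does give is
$$\|x_n-x_m\|^2\le\sum_{k=m}^{n-1}a_k^2\quad(m<n),\qquad a_k^2=\|x_{k+1}-x_1\|^2-\|x_k-x_1\|^2.\tag{1.3}$$
This makes the steps square summable, which is not enough to sum (1.1). We are led to ask when the selections converge.

For convex values, the canonical choice in (1.1) is the nearest point $w_{n+1}=P_{T(x_{n+1})}w_n$. This is the catching-up algorithm for Moreau's sweeping process $-dw\in N_{K_t}(w(t))$, where $N$ denotes the normal cone. In 1977, Moreau proved the following.

**Theorem 1.1.** (See [5].) *Let $K:[0,1]\to CC(H)$ satisfy $e(K_s,K_t)\le v(t)-v(s)$ for $s<t$, with $v$ continuous and nondecreasing. Then the catching-up approximations starting at $w_0\in K_0$ converge uniformly to the solution of the sweeping process.*

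The published extensions to general moving sets that we know either keep a bounded variation hypothesis of this kind [6] or assume an interior ball or cone [7–9]. For parabolic inequalities with a fixed constraint, Savaré [10] treated irregular data using Besov spaces of order $1/2$.

Relation (1.3) also holds for the partial sums of an orthogonal series. By the Rademacher–Menshov theorem, such a series converges almost everywhere if $\sum a_n^2\log^2(n+1)<\infty$ (see [11]). In 2010, Paszkiewicz found the exact condition, which we quote in Bednorz's form.

**Theorem 1.2.** (See [12, 13].) *Let $a_n>0$, $\tau_n=\sum_{k<n}a_k^2$, $\tau_\infty=\sum_k a_k^2<\infty$ and $E_0=\{\tau_n:n\ge1\}$. The series $\sum a_n\varphi_n$ converges almost everywhere for every orthonormal sequence $\{\varphi_n\}$ if and only if some probability measure $m$ on $E_0$ satisfies*
$$\sup_{t\in E_0}\int_0^{\sqrt{\tau_\infty}}m(\{s:|s-t|\le r^2\})^{-1/2}\,dr<\infty .$$

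To connect the two subjects, call a continuous metric $\rho$ on $[0,1]$ a *gauge* if
$$\rho(s,t)\le\rho(s',t')\quad\text{whenever } s'\le s\le t\le t'.$$
A family of sets $K_t\in CC(H)$ is *controlled* by $\rho$ if $e(K_s,K_t)\le\rho(s,t)$ for $s<t$. Every $\mathcal H$-continuous family on $[0,1]$ is controlled by some gauge, for example $|t-s|+\sup_{u,v\in[s,t]}\mathcal H(K_u,K_v)$.

Let $E\subset[0,1]$ be closed, with $0,1\in E$. Put $\Delta=\rho(0,1)$, $B(t,r)=\{s\in E:\rho(s,t)\le r\}$ and
$$\gamma(E)=\inf_m\ \sup_{t\in E}\int_0^{\Delta}\frac{dr}{\sqrt{m(B(t,r))}},\tag{1.4}$$
where $m$ runs over the Borel probability measures on $E$. Our definitions and results apply to any compact time set with at least two points, after restricting $\rho$ to its convex hull and changing time affinely.

**Algorithm 1.3.** *Let $K:E\to CC(H)$ and $w_0\in K_0$. For a partition $\pi=\{0=t_0<\dots<t_n=1\}\subset E$, put*
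$$w^\pi(0)=w_0,\qquad w^\pi(t_i)=P_{K_{t_i}}w^\pi(t_{i-1}),\tag{1.5}$$
*and let $w^\pi$ be constant on each $E\cap[t_{i-1},t_i)$. The mesh $|\pi|$ is the largest $\rho(t_{i-1},t_i)$ for which $E\cap(t_{i-1},t_i)\ne\emptyset$, or zero if there is no such $i$.*

In this article we show that $\gamma(E)$ measures the largest displacement that (1.5) can produce. The algorithm converges for every controlled family exactly when $\gamma(E)<\infty$. On an interval we also determine its worst error for each partition. Section 4 then answers the question about nearest-point selections in terms of the increments in (1.3). The criteria are exact for the whole class of sets obeying a given bound; an individual family may behave better.

The main new tools are an inequality for projections (Lemma 2.3) and a lower bound valid for every gauge (Lemma 2.6). The tree functional that joins them is modelled on the theory of orthogonal series [12–14].

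## 2 Preliminaries

We fix a gauge $\rho$ and a time set $E$ as above.

**Lemma 2.1.** (See [15].) *For $K\in CC(H)$, the mapping $P_K$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$. Every Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun's theorem).*

By a *process* we mean a mapping $X:[0,1]\to L^2(\Omega)$, where $\Omega$ is a finite probability space. It is *admissible* if $\|X_s-X_t\|\le\rho(s,t)$ for all $s,t$. Its paths are then continuous.

**Lemma 2.2.** (See [16, 17].) *There is an absolute constant $c_0$ such that every admissible process satisfies $\mathbb E\max_{s,t\in E}|X_s-X_t|\le c_0\gamma(E)$.*

**Definition 2.1.** A *chain* on a finite set $F\subset[0,1]$ consists of a controlled family $(K_t)_{t\in F}$ in some Hilbert space and points $w_t\in K_t$. Each $w_t$ after the first is required to be the projection of its predecessor onto $K_t$. For $A\subset[0,1]$, let
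$$\Lambda(A)=\sup\|w_{\max F}-w_{\min F}\|,$$
over all chains on finite subsets $F$ of $A$, with $\Lambda(\emptyset)=0$.

A *block* is a set of consecutive points of $F$. For a block $B$ with first point $s$ and last point $t$, define $D(B)\ge0$ by
$$D(B)^2=\sup_{y\in K_s}\big(\|w_t-y\|^2-\|w_s-y\|^2\big).$$
We put $D(\emptyset)=0$. Note that $D$ vanishes on single points, and that the choice $y=w_s$ gives $\|w_t-w_s\|\le D(B)$.

**Lemma 2.3.** *Let a block $B$ with first point $s$ be partitioned into consecutive nonempty blocks $B_1,\dots,B_k$ with first points $s_1,\dots,s_k$. Then*
$$D(B)^2\le\sum_{i=1}^k\big(D(B_i)+e(K_s,K_{s_i})\big)^2.\tag{2.1}$$

*Proof.* Let $t_i$ be the last point of $B_i$. Fix $y\in K_s$, and put $y_i=P_{K_{s_i}}y$ and $d_i=\|y-y_i\|\le e(K_s,K_{s_i})$.

For $i\ge2$, let $v=w_{s_i}-w_{t_{i-1}}$. Lemma 2.1 gives $\langle v,w_{s_i}-y_i\rangle\le0$, so
$$\begin{aligned}\|w_{s_i}-y\|^2-\|w_{t_{i-1}}-y\|^2&=2\langle v,w_{s_i}-y\rangle-\|v\|^2\\&\le2\langle v,y_i-y\rangle-\|v\|^2\le d_i^2 .\end{aligned}$$
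For every $i$,
$$\begin{aligned}\|w_{t_i}-y\|^2-\|w_{s_i}-y\|^2&=\|w_{t_i}-y_i\|^2-\|w_{s_i}-y_i\|^2+2\langle w_{t_i}-w_{s_i},y_i-y\rangle\\&\le D(B_i)^2+2D(B_i)d_i .\end{aligned}$$
Add these inequalities and take the supremum over $y$. $\square$

Next we subdivide time according to diameter, as is done for curves of bounded turning [18].

**Definition 2.2.** Put $r_j=4^{-j}\Delta$. We construct *cells* of level $j$, which are intervals whose endpoints $a,b$ satisfy
$$r_j\le\rho(a,b)<2r_j.\tag{2.2}$$
The only cell of level $0$ is $[0,1]$. Given a cell of level $j$, start from $s_0=a$. As long as $\rho(s_{i-1},b)\ge r_{j+1}$, let $s_i$ be the first point to the right of $s_{i-1}$ with $\rho(s_{i-1},s_i)=r_{j+1}$.

By uniform continuity this stops at some $s_k$. Since $r_j\le\rho(a,b)<(k+1)r_{j+1}$, we have $k\ge4$. Cutting at $s_1,\dots,s_{k-1}$ gives $k$ *children*, which satisfy (2.2) at level $j+1$.

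Cells contain their left endpoints, and contain their right endpoint only when it is $1$. Thus each level partitions $[0,1]$. The closures of an infinite branch of cells shrink to one point. We write $r_I=r_j$ for a cell $I$ of level $j$, and call $I$ *occupied* if it meets $E$.

For occupied $I$ and $j\ge1$, define
$$V(I)=\sup_\mu\sum_{J\subsetneq I}r_J\sqrt{\mu(J)},\qquad \varepsilon_j=\sup_\mu\sum_{\operatorname{level}(J)\ge j}r_J\sqrt{\mu(J)}.$$
The sums are over cells. The suprema are over finitely supported probability measures on $E\cap I$ and on $E$, respectively. For each such measure the sums are finite. Put $V=V([0,1])=\varepsilon_1$.

**Lemma 2.4.** *The following hold.*

*(a) With sums restricted to occupied cells,*
$$V(I)^2=\sum_{J\text{ child of }I}(r_J+V(J))^2,\qquad \varepsilon_j^2=\sum_{\operatorname{level}(J)=j}(r_j+V(J))^2.$$

*(b) $\gamma(E)\le6V$.*

*(c) If $V<\infty$, then $\varepsilon_j\to0$.*

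*Proof.* (a) Write $\mu=\sum_Jp_J\mu_J$, where $J$ runs over the occupied children of $I$ and $\mu_J$ is a probability measure on $E\cap J$. The sum defining $V(I)$ becomes
$$\sum_J\sqrt{p_J}\Big(r_J+\sum_{Q\subsetneq J}r_Q\sqrt{\mu_J(Q)}\Big).$$
Take the supremum over the $\mu_J$, and then over the weights $p_J$ by the Cauchy–Schwarz inequality. The second identity is proved in the same way.

(b) Assume $V<\infty$. Choose a random branch by passing from $I$ to its occupied child $J$ with probability $(r_J+V(J))^2/V(I)^2$. If $p(I)$ is the probability of visiting $I$, then
$$\frac{r_J}{\sqrt{p(J)}}=\frac{V(I)}{\sqrt{p(I)}}-\frac{V(J)}{\sqrt{p(J)}}.$$
Let $t\in E$, and let $I_j$ be the cell of level $j$ containing $t$. Telescoping gives $\sum_{j\ge1}r_j\,p(I_j)^{-1/2}\le V$.

The limit point of the random branch lies in $E$; let $m$ be its law. By (2.2), $m(B(t,r))\ge p(I_j)$ for $r\ge2r_j$. Since $2r_{j-1}-2r_j=6r_j$, the integral in (1.4) is at most $6V$.

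(c) The sequence $\varepsilon_j$ is nonincreasing. Suppose that it stays above some $\varepsilon>0$. For every $N$ we can then choose $N$ disjoint finite ranges of levels, and measures $\mu_1,\dots,\mu_N$, such that the $i$th range contributes more than $\varepsilon$ for $\mu_i$. The average of these measures gives $V\ge\varepsilon\sqrt N$. Hence $V=\infty$. $\square$

**Lemma 2.5.** *Consider a chain on $F\subset E$ and a finite family of blocks, any two of which have at most one common point. If all these blocks have $\rho$-diameter at most $8r_j$, where $j\ge1$, then*
$$\sum_BD(B)^2\le(12\varepsilon_j)^2.$$
*In particular, $D(B)\le12V$ for every block, and $\Lambda(E)\le12V$.*

*Proof.* Put $W(J)^2=\sum_BD(B\cap J)^2$. For a cell $J$ of level $j$, let $\theta_{B,J}=1$ if $B$ meets $J$ without being contained in it, and $\theta_{B,J}=0$ otherwise. By Lemma 2.3,
$$D(B)^2\le\sum_{\operatorname{level}(J)=j}\big(D(B\cap J)+8r_j\theta_{B,J}\big)^2.$$

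A block with $\theta_{B,J}=1$ contains either the first point of $F\cap J$ and its predecessor, or the last point and its successor. For each $J$ there are therefore at most two such blocks. Minkowski's inequality and $8\sqrt2<12$ yield
$$\sum_BD(B)^2\le\sum_J\big(W(J)+12r_j\big)^2,\tag{2.3}$$
where $J$ runs over the cells of level $j$ that meet some block.

For any occupied cell $I$, the blocks $B\cap I$ have diameter at most $2r_I$. So (2.3) applies to them at the next level and gives
$$W(I)^2\le\sum_{J\text{ occupied child of }I}\big(W(J)+12r_J\big)^2.$$
At a sufficiently deep level each cell contains at most one point of $F$, and $W$ vanishes. Induction from that level, using Lemma 2.4(a), gives $W(I)\le12V(I)$. Substituting this in (2.3) proves the estimate. For the last assertion take one block and $j=1$. $\square$

The next construction places bump functions at all scales. Their slopes are arranged so that they do not accumulate, which allows the gauge to be arbitrary.

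**Lemma 2.6.** *For every $A<(3V-5\Delta)/192$ there is an admissible process with $X_t\ge0$, $X_0=X_1=0$ and $\mathbb E\max_{t\in E}X_t>A$.*

*Proof.* Call the first four children of each cell *early* and the others *late*. Starting at a cell $R$, choose a random branch by repeatedly passing to one of the four early children with equal probability. Let $\nu_R$ be the law of its limit point.

A point lies in the closures of at most two cells of each level, so $\nu_R$ has no atoms. Its distribution function $g_R$ is continuous and rises from $0$ to $1$ across $R$.

Let $Q$ have level $j$, and let $R$ have level at most $j$. Then $r_R\nu_R(Q)=r_j$ if $Q=R$ or if $Q$ is reached from $R$ through early children only. Otherwise $\nu_R(Q)=0$. At most one late $R$ has this property, so
$$\sum_{R\text{ late},\ \operatorname{level}(R)\le j}r_R\nu_R(Q)\le r_j.\tag{2.4}$$

Call a child $I$ *good* if it is neither among the first five children of its parent nor the last. Its neighbours $I^-$ and $I^+$ are then late children of the same parent. The function
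$$\psi_I=g_{I^-}-g_{I^+}$$
takes values in $[0,1]$ and equals $1$ on $I$. It vanishes outside $I^-\cup I\cup I^+$, and at $0$ and $1$.

For a finitely supported probability measure $\mu$ on $E$, define $U_t\in L^2(\mu)$ by
$$U_t=\sum_{I\text{ good},\ \mu(I)>0}r_I\psi_I(t)\frac{\mathbf 1_I}{\sqrt{\mu(I)}}.$$
The vectors $\mathbf 1_I/\sqrt{\mu(I)}$ have norm one, and for each $t$ at most three terms of each level are nonzero. Hence the series converges.

Let $s<t$, and let $j\ge0$ be the least integer with $r_{j+1}\le\rho(s,t)$. If $j\ge1$, then $\rho(s,t)<r_j$, so $[s,t]$ meets at most two cells of level $j$ by (2.2). Each late cell occurs at most once as an $I^-$ and once as an $I^+$. By (2.4), the levels up to $j$ contribute at most $4r_j$ to $\|U_t-U_s\|$. If $j=0$, there are no such terms. The remaining levels contribute at most $6\sum_{i>j}r_i=2r_j$. Thus
$$\|U_t-U_s\|\le6r_j\le24\rho(s,t),$$
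and $X=U/24$ is admissible.

Put $\Sigma=\sum_{\operatorname{level}(I)\ge1}r_I\sqrt{\mu(I)}$. Each cell has at most six children that are not good. By the Cauchy–Schwarz inequality, all such children together contribute at most
$$\frac{\sqrt6}{4}(\Delta+\Sigma)\le\frac58(\Delta+\Sigma)$$
to $\Sigma$. Choosing the time $t=\xi$ at the sample point $\xi$, we obtain
$$\mathbb E\max_{t\in E}U_t\ge\int U_\xi(\xi)\,d\mu(\xi)=\sum_{I\text{ good}}r_I\sqrt{\mu(I)}\ge\frac{3\Sigma-5\Delta}{8}.$$
Since $\sup_\mu\Sigma=V$, the lemma follows. $\square$

An admissible process on a subinterval that vanishes at both endpoints remains admissible when extended by zero. This follows from the monotonicity of $\rho$.

**Lemma 2.7.** *Let $A\subset[0,1]$, $\Lambda(A)=\infty$ and $\eta>0$. There are a finite set $F\subset A$ and a nonnegative process $Y$, vanishing outside $(\min F,\max F)$, such that*
$$\|Y_s-Y_t\|\le\eta\rho(s,t),\qquad \max_{t\in F}Y_t=1\ \text{ at every sample point}.$$

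*Proof.* Choose a finite $F\subset A$ with $\Lambda(F)$ large, and apply Lemmas 2.5 and 2.6 to the time set $F$. We obtain a nonnegative admissible process $X$, vanishing outside $(\min F,\max F)$, for which $G=\max_{t\in F}X_t$ satisfies $\|G\|\ge1/\eta$. Replace the underlying probability $\mathbb P$ by $G^2\,d\mathbb P/\|G\|^2$ on $\{G>0\}$, and put $Y_t=X_t/G$. $\square$

## 3 Main results

We write $A\asymp B$ if $cB\le A\le c'B$ for positive absolute constants $c,c'$.

**Theorem 3.1.** *For every gauge $\rho$ and every closed $E\subset[0,1]$ containing $0$ and $1$,*
$$\Lambda(E)\asymp V\asymp\gamma(E).$$

*Proof.* Lemmas 2.4 and 2.5 give $\gamma(E)\le6V$ and $\Lambda(E)\le12V$. Since $\Delta\le\gamma(E)$, Lemmas 2.2 and 2.6 give
$$3V\le(192c_0+5)\gamma(E).$$

For a process $X$ from Lemma 2.6, put $K_t=\{f\in L^2(\Omega):f\ge X_t\}$. This family is controlled, and $P_{K_t}f=\max\{f,X_t\}$. If $0\in F$, the chain on $F$ starting at $w_0=0$ ends at $\max_{t\in F}X_t$.

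Let $F\subset E$ also contain a maximizing time for each sample point. Then $\Lambda(E)\ge\mathbb E\max_{t\in E}X_t$. Two singletons at distance $\Delta$ show that $\Lambda(E)\ge\Delta$. Hence $3V\le197\Lambda(E)$. $\square$

**Theorem 3.2.** *Let $\rho$ and $E$ be as in Theorem 3.1.*

*(a) Suppose that $\gamma(E)<\infty$. For every controlled $K:E\to CC(H)$ and every $w_0\in K_0$, the functions $w^\pi$ converge uniformly as $|\pi|\to0$. The limit $w$ is continuous, and $w(t)\in K_t$. The convergence is also uniform with respect to $H$, $K$ and $w_0$.*

*(b) Suppose that $\gamma(E)=\infty$. There is a path $X:[0,1]\to\ell_2$, with $X_0=0$ and $\|X_s-X_t\|\le\rho(s,t)$, such that $K_t=X_t+\ell_2^+$ and $w_0=0$ give*
$$\|w^\pi(1)\|\to\infty\quad\text{as }|\pi|\to0.$$
*Here $\ell_2^+$ is the cone of nonnegative sequences.*

*(c) Suppose that $\gamma(E)=\infty$. There are another such path $X$ and a bounded set $Z\in CC(\ell_2)$ for which the approximations with $K_t=X_t+Z$ and $w_0=0$ do not converge uniformly.*

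*Proof.* (a) Partitions of arbitrarily small mesh exist: take the least and greatest points of $E\cap\overline I$ for all occupied cells $I$ of a given level.

Let $|\pi|\le r_j$ and $\pi\subset\pi'$. Write $u=w^\pi$ and $v=w^{\pi'}$, and let $D$ refer to the chain $v$ on $\pi'$. Let $s<s'$ be consecutive in $\pi$, and let $t\in E\cap[s,s']$. Then
$$\|v(t)-u(t)\|\le\|v(t)-u(s)\|.$$
For $t<s'$ this is an equality. For $t=s'$ it holds because $v(s')\in K_{s'}$ and $u(s')=P_{K_{s'}}u(s)$. Since $u(s)\in K_s$, the definition of $D$ gives
$$\|v(t)-u(t)\|^2\le\|v(s)-u(s)\|^2+D(\pi'\cap[s,t])^2.\tag{3.1}$$

If $E\cap(s,s')=\emptyset$, the last term can be omitted, because both chains apply the same nonexpansive projection. The remaining blocks have diameter at most $r_j$. Adding (3.1) and using Lemma 2.5, we get
$$\sup_{t\in E}\|w^{\pi'}(t)-w^\pi(t)\|\le12\varepsilon_j.$$
By Theorem 3.1 and Lemma 2.4(c), $\varepsilon_j\to0$. Comparing two partitions with their union proves the asserted convergence.

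Since $d(w^\pi(t),K_t)\le|\pi|$, we have $w(t)\in K_t$. If $\rho(s,t)\le r_j$, apply Lemma 2.5 to the single block $\pi\cap[s,t]$ in partitions containing $s$ and $t$. In the limit, $\|w(t)-w(s)\|\le12\varepsilon_j$. Thus $w$ is continuous.

(b) By Theorem 3.1 and Lemma 2.6, there are nonnegative admissible processes $X^k$ on spaces $\Omega_k$, with $X^k_0=0$ and $\mathbb E\max_{t\in E}X^k_t\ge4^k$. Put
$$X_t=(2^{-k}X_t^k)_{k\ge1}\in\bigoplus_kL^2(\Omega_k).$$
This space is isometric to $\ell_2$ by a map preserving the positive cone, and $\|X_s-X_t\|\le\rho(s,t)$. We have $w^\pi(1)=\max_{t\in\pi}X_t$ coordinatewise. Each point of $E$ is within $\rho$-distance $|\pi|$ of $\pi$, so
$$\liminf_{|\pi|\to0}\|w^\pi(1)\|\ge2^k\quad\text{for every }k.$$

(c) If $A_1$ lies to the left of $A_2$, then
$$\Lambda(A_1\cup A_2)\le\Lambda(A_1)+\Delta+\Lambda(A_2).$$
Since $\Lambda(E)=\infty$, compactness gives a point $t^*$ such that either $\Lambda(E\cap(t^*-\delta,t^*))=\infty$ for all $\delta>0$, or the same holds on the right of $t^*$.

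Apply Lemma 2.7 successively in smaller neighbourhoods on that side, with $\eta=2^{-k}$. We obtain processes $Y^k$ and finite sets $F_k\subset E$ whose convex hulls are disjoint and approach $t^*$ monotonically.

Realize all the $Y^k$ on the product $\Omega$ of their probability spaces, and embed the separable space $L^2(\Omega)$ isometrically in $\ell_2$. Put
$$X_t=\sum_{k\ge1}(-1)^kY^k_t,\qquad Z=\{f\in L^2(\Omega):|f|\le\tfrac14\}.\tag{3.2}$$
Then $X_0=0$ and $\|X_s-X_t\|\le\rho(s,t)$. Projection onto $X_t+Z$ is pointwise truncation to $[X_t-\frac14,X_t+\frac14]$.

Let $k$ be even and $F_k\subset\pi$. At each sample point, $X_t=1$ for some $t\in F_k$, and then $w^\pi(t)\ge\frac34$. Until the time $b_k=\max F_k$ we have $X\ge0$, so the value stays at least $\frac14$. Since $X_{b_k}=0$, it equals $\frac14$ at that time. The odd case is symmetric. Therefore
$$w^\pi(b_k)=\tfrac14(-1)^k\mathbf 1_\Omega\quad\text{whenever }F_k\subset\pi.\tag{3.3}$$
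Each $w^\pi$ is eventually constant along the monotone sequence $\{b_k\}$. By (3.3), every $\pi$ thus has a refinement $\pi'$ with $\sup_t\|w^{\pi'}(t)-w^\pi(t)\|\ge\frac14$. $\square$

**Theorem 3.3.** *Let $\rho$ be a gauge, $E=[0,1]$ and $\gamma(E)<\infty$. For every partition $\pi=\{t_0<\dots<t_n\}$,*
$$\sup_{H,K,w_0}\ \sup_t\|w^\pi(t)-w(t)\|\asymp\Big(\sum_{i=1}^n\gamma([t_{i-1},t_i])^2\Big)^{1/2},$$
*where $K$ runs over the controlled families and $w$ is the limit in Theorem 3.2(a).*

*Proof.* Let $V_i$ be the quantity $V$ for the time set $[t_{i-1},t_i]$. By Theorem 3.1, $V_i\asymp\gamma([t_{i-1},t_i])$, and $V_i$ is finite because $\Lambda$ is monotone under inclusion. By Lemma 2.5, the last term of (3.1) on the $i$th interval is at most $(12V_i)^2$. Summing and letting $|\pi'|\to0$ gives the upper bound.

For the lower bound, put $\Delta_i=\rho(t_{i-1},t_i)$. On $[t_{i-1},t_i]$, the deterministic process $\min\{\rho(t_{i-1},t),\rho(t,t_i)\}$ is admissible, vanishes at the endpoints, and has maximum at least $\Delta_i/2$. Moreover,
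$$\max\Big\{\frac{\Delta_i}2,\frac{3V_i-5\Delta_i}{192}\Big\}>\frac{V_i}{70}.$$
Using this process or Lemma 2.6, choose a nonnegative admissible $X^i$, vanishing outside $(t_{i-1},t_i)$, with $\mathbb E\max_tX^i_t\ge V_i/70$.

In the orthogonal sum of the corresponding spaces, put $X_t=2^{-1/2}(X_t^1,\dots,X_t^n)$. At most two components of $X_s-X_t$ are nonzero, so $K_t=\{f:f\ge X_t\}$ is controlled. For $w_0=0$ we have $w^\pi\equiv0$, whereas $w(1)=\max_tX_t$. Thus $\|w(1)\|^2\ge\frac12\sum_i(V_i/70)^2$. $\square$

For a modulus of continuity the criterion becomes an integral test. The same integral governs sample continuity of square integrable processes [19].

**Corollary 3.4.** *Let $\omega$ be continuous, strictly increasing and subadditive on $[0,1]$, with $\omega(0)=0$. The catching-up algorithm converges uniformly in every Hilbert space, for every $K:[0,1]\to CC(H)$ with $\mathcal H(K_s,K_t)\le\omega(|t-s|)$, if and only if*
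$$\int_0^1\frac{\omega(t)}{t^{3/2}}\,dt<\infty.$$

*Proof.* Take $\rho(s,t)=\omega(|t-s|)$ and $E=[0,1]$. For $r\le\omega(1)$, the ball $B(t,r)$ has Lebesgue measure at least $\omega^{-1}(r)$. Conversely, every probability measure $m$ satisfies $\int_0^1m(B(t,r))\,dt\le2\omega^{-1}(r)$. These bounds and Jensen's inequality give
$$\gamma([0,1])\asymp\int_0^{\omega(1)}\frac{dr}{\sqrt{\omega^{-1}(r)}}=\omega(1)+\frac12\int_0^1\frac{\omega(t)}{t^{3/2}}\,dt.$$
Now apply Theorem 3.2. Its counterexamples are translates of a fixed set, so they satisfy the Hausdorff bound. $\square$

For example, if $\omega(t)$ is comparable to $\sqrt t\,|\log t|^{-\beta}$ near zero, the condition is $\beta>1$.

## 4 Application

We return to the hybrid method. The following scheme includes (1.2) for any rule producing $y_n$, provided the sets $C_n$ have a common point.

**Algorithm 4.1.** *Let $C=C_1\supset C_2\supset\cdots$ be closed convex sets with nonempty intersection. Let $T$ be an $\mathcal H$-Lipschitz mapping on $C$ whose values are nonempty closed bounded convex subsets of $H$. Given $x_1\in C$ and $w_1\in T(x_1)$, put*
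$$x_{n+1}=P_{C_{n+1}}x_1,\qquad w_{n+1}=P_{T(x_{n+1})}w_n.\tag{4.1}$$

The numbers $\tau_n=\|x_n-x_1\|^2$ increase to a finite limit $\tau_\infty$. Lemma 2.1 gives
$$\|z-x_m\|^2\le\|z-x_1\|^2-\tau_m\qquad(z\in C_m).\tag{4.2}$$
This proves (1.3) with $a_n=\sqrt{\tau_{n+1}-\tau_n}$, so $\{x_n\}$ converges to some $x^*\in C$. If $a_n=0$, neither $x_n$ nor $w_n$ moves, and that step may be deleted.

**Theorem 4.2.** *Let $\{a_n\}$ be a positive square summable sequence. The following are equivalent.*

*(i) In every instance of Algorithm 4.1 with these $a_n$, the sequence $\{w_n\}$ converges strongly to a point of $T(x^*)$.*

*(ii) In every such instance, $\{w_n\}$ converges weakly.*

*(iii) The series $\sum a_n\varphi_n$ converges almost everywhere for every orthonormal sequence $\{\varphi_n\}$.*

*(iv) $\gamma(E)<\infty$ for $E=\{\tau_n:1\le n\le\infty\}$ and $\rho(s,t)=\sqrt{|t-s|}$.*

*Proof.* (iv)$\Rightarrow$(i). Put $K_{\tau_n}=T(x_n)$ and $K_{\tau_\infty}=T(x^*)$. By (1.3), this family is controlled by a multiple of $\rho$. The partitions $\pi_N=\{\tau_1,\dots,\tau_N,\tau_\infty\}$ have mesh tending to zero, and $w^{\pi_N}(\tau_n)=w_n$ for $N\ge n$. The continuous limit $w$ in Theorem 3.2(a) therefore satisfies $w_n=w(\tau_n)\to w(\tau_\infty)\in T(x^*)$.

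(i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iv). Suppose $\gamma(E)=\infty$, and take $X$ and $Z$ from (3.2). Let $\{e_n\}$ be the standard basis of $\ell_2$, let $C$ be the closed ball of radius $2\sqrt{\tau_\infty}$ about $x_1=0$, and use (1.2) with $y_n=x_n+2a_ne_n$. By induction,
$$C_n=\{x\in C:\langle x,e_k\rangle\ge a_k\text{ for }k<n\},\qquad x_n=\sum_{k<n}a_ke_k.$$
All the $C_n$ contain $\sum_k a_ke_k$, and $\|x_m-x_n\|=\rho(\tau_m,\tau_n)$. By Kirszbraun's theorem there is a nonexpansive $f$ with $f(x_n)=X_{\tau_n}$. Put $T(x)=f(x)+Z$ and $w_1=0$. By (3.3), $\{w_n\}$ takes each of the values $\pm\frac14\mathbf 1_\Omega$ infinitely often.

(iii)$\Leftrightarrow$(iv). By Theorem 1.2, it suffices to check that adjoining $\tau_\infty$ to $E_0$ does not affect the condition. A measure that works for $E_0$ works for $E$ by Fatou's lemma.

Conversely, let $m$ work for $E$. Choose $s_k\in E_0$ with $\rho(s_k,\tau_\infty)\le2^{-k}\Delta$, and put
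$$m'=\tfrac12m|_{E_0}+\tfrac12\sum_{k\ge1}2^{-k}\delta_{s_k}.$$
Let $0<r\le\Delta$. If $\tau_\infty\notin B(t,r)$, then $m'(B(t,2r))\ge\frac12m(B(t,r))$. Otherwise $m'(B(t,2r))\ge r/(4\Delta)$. Since $r^{-1/2}$ is integrable, the normalization of $m'$ works for $E_0$. $\square$

In particular, a logarithmic rate of convergence of $\{x_n\}$ can replace the geometric rate used in [3].

**Corollary 4.3.** *In Algorithm 4.1, $\{w_n\}$ converges strongly to a point of $T(x^*)$ under either of the following conditions.*

*(a) $\sum_{n}\frac{\log(n+1)}{n}\|x_n-x^*\|<\infty$.*

*(b) The sets $C_n$ are given by (1.2), they all contain a set $\mathbb F\in CC(H)$, and $d(x_n,\mathbb F)\le c\|x_n-y_n\|^\beta$ for some $c,\beta>0$. In this case $x^*=P_{\mathbb F}x_1$.*

*Proof.* (a) We have $\sum_{k\ge n}a_k^2=\tau_\infty-\tau_n\le2\sqrt{\tau_\infty}\,\|x_n-x^*\|$. Multiplying by $\log(n+1)/n$ and summing gives $\sum a_k^2\log^2(k+1)<\infty$. This persists when zero terms are deleted. The Rademacher–Menshov theorem and Theorem 4.2 apply, unless only finitely many terms remain, in which case $\{w_n\}$ is eventually constant.

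(b) Let $R=d(x_1,\mathbb F)$. Since $x_{n+1}\in C_{n+1}$, we have $\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\le2a_n$. Hence
$$0\le R^2-\tau_n\le2R\,d(x_n,\mathbb F)\le2Rc(2a_n)^\beta.$$
The quantity $R^2-\tau_n$ is nonincreasing, and $\min_{k\le n}a_k\le R/\sqrt n$. By (4.2),
$$\|x_n-P_{\mathbb F}x_1\|^2\le R^2-\tau_n=O(n^{-\beta/2}),$$
so (a) holds. $\square$

**Remark 4.4.** Consider [3, Theorem 3.1], in its notation, with positive constants $\lambda_1,\lambda_2$ in condition (iv) and a common solution $p$. Adding the defining inequalities for $u_n$ and $p$ gives $(1+\lambda_1r_n)\|u_n-p\|\le\|x_n-p\|$, and similarly for $v_n$. Since $r_n$ and $s_n$ are bounded away from zero, (3.5)–(3.6) there yield $\|y_n-p\|\le\theta\|x_n-p\|$ for some $\theta<1$. Thus Corollary 4.3(b) applies with $\beta=1$. This supplies the missing convergence of the selections when the values are convex and nearest points are chosen.

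Some condition is needed even for the basic method of [4].

**Theorem 4.5.** *There are a nonexpansive self-mapping $S$ of a closed ball $C\subset\ell_2$ and an $\mathcal H$-Lipschitz mapping $T$ with closed bounded convex values having the following property. For $x_1=w_1=0$, with $C_n$ defined by (1.2) and $y_n=Sx_n$, the sequence $\{w_n\}$ in (4.1) does not converge weakly.*

*Proof.* Regard $L^2[0,1]\oplus\mathbb R$ as $\ell_2$, let $C$ be its closed ball of radius $2$ about zero, and put $z(t)=(\mathbf 1_{[0,t]},t)$. For $0\le s<t\le1$,
$$\|z(t)\|^2=t+t^2,\qquad\|z(t)-z(s)\|\ge\sqrt{t-s},\qquad\langle z(s),z(t)-z(s)\rangle=s(t-s).$$

*Construction of $T$.* Choose disjoint nondegenerate closed intervals $J_1<J_2<\cdots$ in $(0,1)$, tending to $1$. Choose Lipschitz functions $\chi_k:[0,2]\to[0,1]$ with disjoint supports, such that $\chi_k=1$ on an open interval $O_k$ containing $\{\|z(t)\|:t\in J_k\}$.

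For $\rho(s,t)=\sqrt{|t-s|}$, Theorem 3.1 and the computation in Corollary 3.4 give $\Lambda(J_k)=\infty$. Take $F_k\subset J_k$ and $Y^k$ from Lemma 2.7, with
$$\eta_k=\frac{2^{-k}}{1+2\operatorname{Lip}\chi_k}.$$
Let $\Omega$ be the product probability space, and define $Z$ as in (3.2).

By Kirszbraun's theorem, followed by taking positive parts, there are $\eta_k$-Lipschitz mappings $f_k:C\to L^2(\Omega)$ with $f_k\ge0$ and $f_k(z(t))=Y^k_t$. Since $f_k(0)=0$, we have $\|f_k\|\le2\eta_k$ on $C$. Therefore
$$f(x)=\sum_{k\ge1}(-1)^k\chi_k(\|x\|)f_k(x)$$
is nonexpansive. Embed $L^2(\Omega)$ isometrically in $\ell_2$, and put $T(x)=f(x)+Z$.

*Construction of $S$.* Enumerate $\bigcup_kF_k$ as $t_1<t_2<\cdots$. Put $z_i=z(t_i)$, $z_\infty=z(1)$ and $\delta_i=t_i(t_{i+1}-t_i)$. Choose $\sigma_i>0$ so small that
$$\sigma_i\le\delta_i/8,\qquad\sigma_{i+1}\le\sigma_i\delta_i/4,\qquad\sum_i\sqrt{6\sigma_i}\le\tfrac18.$$
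Require also that $\|x\|\in O_k$ whenever $t_i\in F_k$ and $\|x-z_i\|\le\sqrt{6\sigma_i}$.

Put $\sigma_\infty=0$ and $Sz_i=(1+\sigma_i)z_i\in C$ for $i\le\infty$. For $i<l\le\infty$, expansion gives
$$\|Sz_i-Sz_l\|^2-\|z_i-z_l\|^2\le-2\sigma_i\delta_i+4\sigma_l+8\sigma_i^2\le0.$$
Extend $S$ by Kirszbraun's theorem and compose with $P_C$. We obtain a nonexpansive self-mapping of $C$ fixing $z_\infty$. Every $C_n$ contains $z_\infty$, so $x_n\to x^*$. Moreover $Sx^*=x^*$, because $\|x_n-Sx_n\|\le2\|x_n-x_{n+1}\|$.

*The iterates pass near every $z_i$.* From $\|x^*-Sz_i\|\le\|x^*-z_i\|$ we get $\langle x^*,z_i\rangle>\|z_i\|^2$. Let $n_i$ be the first index with $\langle x_{n_i},z_i\rangle>\|z_i\|^2$. For $n<n_i$,
$$\|Sx_n-Sz_i\|\le\|x_n-z_i\|\le\|x_n-Sz_i\|.$$
Hence $Sz_i\in C_{n_i}$, and so $\|x_{n_i}\|\le(1+\sigma_i)\|z_i\|$. It follows that
$$\|x_{n_i}-z_i\|^2\le\big((1+\sigma_i)^2-1\big)\|z_i\|^2\le6\sigma_i.$$

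*Divergence.* Fix $k$, and let $p_k$ and $q_k$ be the least and greatest $n_i$ with $t_i\in F_k$. Since $\|x_n\|$ is nondecreasing, it lies in $O_k$ for $p_k\le n\le q_k$. In this range $f(x_n)=(-1)^kf_k(x_n)$. Put
$$h_k=\sum_{t_i\in F_k}|f_k(x_{n_i})-f_k(z_i)|.$$
Then $\mathbb Eh_k\le\frac18$, and $\max_{t_i\in F_k}f_k(x_{n_i})\ge1-h_k$ pointwise.

For even $k$, the truncation argument used for (3.3) gives
$$w_{q_k}\ge\min\{\tfrac14,\tfrac34-h_k\}\ge\tfrac14-h_k,$$
so $\mathbb Ew_{q_k}\ge\frac18$. For odd $k$ it gives $\mathbb Ew_{q_k}\le-\frac18$. The indices $q_k$ are distinct, so $\{w_n\}$ does not converge weakly. $\square$
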